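# Common ancestors forced by bounded multi-information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steudel and Ay showed that large multi-information among observed variables implies a common ancestor of many of them in every Bayesian net. For $n$ fair bits, their criterion needs more than $n/2$ bits of multi-information to certify a common ancestor of three. We determine how much a *bounded* amount can force. Fix a bound $K>0$ on the multi-information and a sufficiently small tolerance $\varepsilon>0$ in total variation. We construct distributions of $n$ fair bits within this bound such that every Bayesian net reproducing them up to $\varepsilon$ contains a common ancestor of $\Omega(n/\log n)$ bits. These distributions have higher order interactions only: any $100\log n$ of the bits are independent. Conversely, every distribution of fair bits within the bound is reproduced up to $\varepsilon$ by a net in which each node is an ancestor of $O(n/\log n)$ bits. The implied constants depend on $K$ and $\varepsilon$.

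## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are the observed part of a larger system whose causal structure is a directed acyclic graph. As usual, each node counts as its own ancestor. Reichenbach's principle [2] then says that two dependent observations have a common ancestor. Steudel and Ay [1] extended it to larger groups. They proved that if
$$I_c(X):=\frac1c\sum_{i=1}^nH(X_i)-H(X_1,\ldots,X_n)>0,\tag{1}$$
then some $c+1$ observations have a common ancestor in every Bayesian net containing them. The quantity $I_1$ is the multi-information.

Condition (1) demands strong dependence. For fair bits it reads $I_1>(1-1/c)\,n\log2$. If the multi-information stays bounded while $n$ grows, it therefore yields no more than a common ancestor of two. An example in [1] suggests that little more should be expected of higher order dependence. The pure interaction $p(x)\propto\exp(\beta x_1\cdots x_n)$ involves all $n$ bits, and yet common ancestors of pairs explain it.

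We ask how far the inference can be pushed in this regime by *any* criterion. We allow a fixed error in total variation, so that a conclusion cannot rest on events of negligible probability. The answer is the following.

**Common cause principle for weak dependence (informal version).** *Among $n$ fair bits, an arbitrarily small constant amount of multi-information can force a common ancestor of order $n/\log n$ bits, even if a small fixed error is tolerated. At a fixed positive error, no constant amount can force more than this order.*

The first half is proved by superposing many weak pure interactions. The second half is a converse to the theorem of Steudel and Ay: it starts from a bound on the dependence and constructs a causal explanation.

Section 2 translates the question into one about independent sources. Section 3 states the two bounds and describes the ideas behind them. Section 4 combines them and gives examples, and Section 5 discusses related work. The longer proofs are in the appendices.

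## 2 Bayesian nets and independent sources

Logarithms are natural, and bits take values in $\{-1,1\}$. We write $\pi$ for the uniform distribution, $\chi_S(x)=\prod_{i\in S}x_i$, and $d_{\rm TV}$ for the total variation distance. Densities are taken with respect to $\pi$. The multi-information of fair bits with distribution $p$ equals the divergence $D(p\|\pi)$. The index $-i$ stands for all coordinates except $i$.

**Definition 1 ($c$-model).** A *$c$-model* consists of finitely many independent random variables $U_s$, called *sources*, each with a set of *readers* $\mathcal R_s\subseteq[n]$ of size at most $c$. Each $X_i$ is a function of the sources that $i$ reads. We denote by $c_\varepsilon(p)$ the least $c$ such that some $c$-model generates a distribution $q$ with $d_{\rm TV}(p,q)\le\varepsilon$.

The $c$-models generate exactly the marginals of Bayesian nets without a common ancestor of $c+1$ observations (compare [3]). Indeed, write every node as a function of its parents and an independent noise variable, and let the observed descendants of the node read that noise. Conversely, a $c$-model is a net with two layers. Such models are also known as read-$c$ families [4].

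**Lemma 2 (properties of $c$-models).**

(i) *If $p_V$ is the marginal of $p$ on $V\subseteq[n]$, then $c_\varepsilon(p)\le c_\varepsilon(p_V)+n-|V|$.*

(ii) *(Gavinsky, Lovett, Saks and Srinivasan [4].) In a $c$-model, let $Z_i\in[0,1]$ be a function of the sources read by $i$. Then for $t>0$,*
$$\Pr\Big(\sum_i(Z_i-\mathbb EZ_i)\ge tn\Big)\le e^{-2t^2n/c}.$$

Proof: (i) Let the variables outside $V$ read all sources of a model on $V$, together with one new source. They use the new source to draw their joint value from $p(\cdot\,|x_V)$.

(ii) Finner's inequality [5] gives $\mathbb E\prod_ie^{\lambda Z_i}\le\prod_i(\mathbb Ee^{c\lambda Z_i})^{1/c}$. Apply Hoeffding's lemma and take $\lambda=4t/c$. $\Box$

## 3 Explaining weak dependence

### 3.1 Superpositions of pure interactions

Put $m=n^5$ and $w=\lceil200\log n\rceil$. Given a family $\mathcal E$ of $m$ subsets of $[n]$, each of size $w$, define
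$$T(x)=m^{-1/2}\sum_{E\in\mathcal E}\chi_E(x).$$
Let $Z$ be a standard normal variable. For a non-negative polynomial $h$ with $\mathbb Eh(Z)=1$, let $p_h(x)\propto h(T(x))$ and
$$\varepsilon_h:=\sup_{t>0}\frac{\mathbb E[h(Z)\min(Z^2,t)]-1}{t}.$$

**Theorem 3 (common ancestors from higher order interactions).** *The families $\mathcal E$ can be chosen so that the following holds for every fixed $h$ as above and all sufficiently large $n$.*

(i) *Under $p_h$, any set of at most $w/2$ bits is uniformly distributed.*

(ii) *The multi-information of $p_h$ is $\mathbb E[h(Z)\log h(Z)]+o(1)$.*

(iii) *For fixed $0<\varepsilon<\varepsilon_h$ we have $c_\varepsilon(p_h)\ge\gamma n/\log n$, where $\gamma=\gamma(h,\varepsilon)>0$.*

The proof is given in Appendix A. A model can bias a parity only if the sources shared among its bits reveal much about those bits. If $cw$ is small compared with $n$, this is the exception. We deduce that, after a small fraction of the terms is removed, $T$ has second moment at most $1+o(1)$ in any competitive model. Under $p_h$ even a truncated second moment is larger.

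### 3.2 A converse

**Theorem 4 (explanation of bounded dependence).** *For all $K,\varepsilon>0$ there is a constant $C$ such that, for $n\ge2$, every distribution $p$ on $\{-1,1\}^n$ with $D(p\|\pi)\le K$ satisfies*
$$c_\varepsilon(p)\le C\,n/\log n.$$

The model will start from independent fair bits $\xi$ and perturb them. The perturbation has to depend on $\xi$ in a stable way. This stability comes from the following inequality, in which $I_1(Y|\xi)=\sum_iH(Y_i|\xi)-H(Y|\xi)$.

**Lemma 5 (decomposition of multi-information).** *Let $\xi=(\xi_i)$ and $Y=(Y_i)$ be finite-valued. Suppose that the $\xi_i$ are mutually independent, and that each $\xi_i$ is independent of $Y_{-i}$ given $(\xi_{-i},Y_i)$. Then*
$$I_1(Y|\xi)+\sum_iI(Y_i:\xi_{-i})\le I_1(Y).$$

Proof: By the chain rule and the two assumptions,
$$\begin{aligned}H(\xi)+H(Y|\xi)-H(Y)=H(\xi|Y)&\ge\sum_iH(\xi_i|\xi_{-i},Y_i)\\&=\sum_i\big[H(\xi_i)+H(Y_i|\xi)-H(Y_i|\xi_{-i})\big].\end{aligned}$$
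Cancel $H(\xi)=\sum_iH(\xi_i)$ and rearrange. $\Box$

For a random vector $u\in[-1,1]^V$, let $\operatorname{Mix}(u)$ be the distribution of bits that, given $u$, are independent with means $u_i$. Write $x^j$ for $x$ with bit $j$ flipped, and put $\nabla_jg(x)=(g(x)-g(x^j))/2$. The Euclidean norm is denoted by $|\cdot|$.

**Proposition 6 (stable mixture representation).** *Let $0<\tau\le\beta\le1/4$ and $\rho=(1-2\beta)(1-2\tau)$. Let $g$ be a positive density on $\{-1,1\}^V$ with $\mathbb E_\pi g\log g\le K'$ and $|\log g(x)-\log g(x^j)|\le\tau$ for all $x,j$. Let $g_\beta$ be the distribution of a sample from $g$ whose bits are then flipped independently with probability $\beta$. Then there is a map $\psi:\{-1,1\}^V\to\mathbb R^V$ such that, for uniform $\xi$, we have $|\rho\xi_i+\psi_i(\xi)|\le1-2\beta$ and*
$$d_{\rm TV}\big(g_\beta,\operatorname{Mix}(\rho\xi+\psi(\xi))\big)\le2\sqrt{K'\tau/\beta},\tag{2}$$
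$$\mathbb E|\psi|+\mathbb E\Big(\sum_j|\nabla_j\psi|^2\Big)^{1/2}\le C_0.\tag{3}$$
*The constant $C_0$ depends only on $K'$.*

The proof is given in Appendix B. In this representation $\xi$ is still a common ancestor of all the bits. Appendix C removes it and proves Theorem 4. Observers who see only a small fraction of the sources can estimate the low degree part of $\psi$. By (3), the high degree parts are small enough to be delegated to small groups of better informed observers.

## 4 Structural implications of bounded multi-information

Let $c^*(n,K,\varepsilon)$ be the maximum of $c_\varepsilon(p)$ over all distributions of $n$ fair bits with multi-information at most $K$.

**Corollary 7 (the optimal order).** *For every $K>0$ there is $\varepsilon_0(K)>0$ such that for each fixed $0<\varepsilon<\varepsilon_0(K)$,*
$$c^*(n,K,\varepsilon)=\Theta(n/\log n)\qquad(n\to\infty).$$
*Moreover, one can take $\varepsilon_0(K)\to1$ as $K\to\infty$.*

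Proof: By Theorems 3 and 4, we can take $\varepsilon_0(K)=\sup\{\varepsilon_h:\mathbb E[h(Z)\log h(Z)]<K\}$.

For $h(z)=1-\lambda+\lambda z^2$ with $0<\lambda\le1$, Jensen's inequality gives $\mathbb E[h\log h]\le\log(1+2\lambda^2)$. Also $\mathbb E[h(Z)Z^2]=1+2\lambda$, so $\varepsilon_h>0$. Hence $\varepsilon_0(K)>0$.

For $h(z)\propto z^{2j}$, we have $\mathbb E[h(Z)\min(Z^2,t)]\to t$ as $j\to\infty$, for each $t$. Hence $\varepsilon_h\to1$. $\Box$

Some remarks clarify the scope of this statement.

**(a)** Theorem 4 limits every method of inference. Let $c\ge Cn/\log n$, and suppose a test based on $t$ independent samples rejects each $c$-model with probability at most $\alpha$. Then it rejects any $p$ with $D(p\|\pi)\le K$ with probability at most $\alpha+t\varepsilon$.

**(b)** Some upper restriction on $\varepsilon$ is needed in the corollary. By Pinsker's inequality, $c^*=1$ once $\varepsilon\ge\sqrt{K/2}$.

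**(c)** The restriction $\varepsilon>0$ is needed too. Replacing the sources one at a time by independent copies shows that the support of a $c$-model is connected by steps of Hamming length at most $c$. Let $p$ be uniform on the strings with $|\sum_ix_i|\le n/2$ together with the two constant strings. Its multi-information is exponentially small, but $c_0(p)\ge n/4$.

**Example (less than one bit of dependence):** The choice $h(z)=(1+z^2)/2$ gives
$$p(x)=2^{-n}\Big(1+\frac1{2m}\sum_{E\ne E'}\chi_{E\triangle E'}(x)\Big),$$
where the sum runs over ordered pairs. For large $n$ its multi-information is below $\log(3/2)$, and all pairs of bits are independent. Criterion (1) yields a common ancestor of two bits. Taking $t=4$ gives $\varepsilon_h>0.16$, so every net within distance $0.16$ of $p$ has a common ancestor of $\Omega(n/\log n)$ bits.

**Example (selection):** Condition independent fair bits on an event whose probability is bounded below by a constant. The divergence from $\pi$ is then bounded. At any fixed error, the selection can therefore be imitated by common ancestors of $O(n/\log n)$ bits. For the event $|T|>1$ and a small error, this order is necessary, because the proof of Theorem 3(iii) applies unchanged when $h$ is proportional to the indicator of $|z|>1$.

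## 5 Discussion

For fair bits with bounded multi-information and a small fixed error, we found that the largest common ancestor that can be forced covers $\Theta(n/\log n)$ bits. In particular, higher order interactions can require common ancestors of many variables once they are superposed.

Several criteria have been developed since [1]. Chaves et al. [6] proved $\sum_{i\ne1}I(X_1:X_i)\le(c-1)H(X_1)$ for $c$-models, and Kela et al. [7] gave semidefinite tests on the covariance matrix. Both use only pair marginals, so they detect nothing in our examples. Renou et al. [8] applied Finner's inequality to networks. The inflation hierarchy eventually detects every incompatible distribution [9], but its completeness does not say which distributions are incompatible. We know of no earlier result giving either bound of Corollary 7. Sampling lower bounds in complexity theory [10, 11] are similar in spirit, but they restrict the computation of the outputs, which is free here.

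Representations by mixtures of nearly product measures were obtained by Eldan [12] and Austin [13]. Their error is measured in transportation distance, in which a distribution with bounded multi-information is already close to a single product. Lemma 5 and Proposition 6 were suggested by the control that entropy gives over the Jacobian of Gaussian optimal transport [14], and by the convexity of entropy along Schrödinger bridges [15]. The scale $n/\log n$, and the use of hypercontractivity to reach it, recall the coalition theorem of Kahn, Kalai and Linial [16].

Our constants are very poor, and the family $\mathcal E$ is chosen at random. We have not determined the growth of $c^*$ when $K$ increases with $n$, nor its analogue for arbitrary marginals.

## A Proof of Theorem 3

### A.1 Parities in a $c$-model

Fix a $c$-model and let $\mathcal F_s=\sigma(U_1,\ldots,U_s)$. Define
$$\Delta_{is}=\mathbb E[X_i|\mathcal F_s]-\mathbb E[X_i|\mathcal F_{s-1}],\qquad v_{is}=\Delta_{is}^2+\mathbb E[\Delta_{is}^2|\mathcal F_{s-1}],\qquad A_{ij}=\sum_{s:\,j\in\mathcal R_s}v_{is}.$$
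These are functions of the sources read by $i$, and $v_{is}=0$ unless $i\in\mathcal R_s$. Since $\sum_s\mathbb Ev_{is}\le2$,
$$\sum_j\mathbb EA_{ij}\le2c.\tag{4}$$

Put $\kappa=2^{-8}$. Call $i$ *biased* if $|\mathbb EX_i|>1/4$. Call $i\in W$ *exposed in $W$* if it is biased or $\sum_{j\in W\setminus\{i\}}A_{ij}>\kappa$.

**Lemma 8 (a biased parity requires exposure).** *Let $W$ be the disjoint union of $W_1$ and $W_2$, both of size at least $w/2$. Let $\Omega$ be the event that, for both $k=1,2$, at least $|W_k|/64$ elements of $W_k$ are exposed in $W$. For large $w$,*
$$|\mathbb E\chi_W(X)|\le4\Pr(\Omega)+3e^{-w/32}.$$

Proof: Put $d_s=|\mathcal R_s\cap W|$ and call $s$ *shared* if $d_s\ge2$. A bar denotes conditional expectation given the shared sources. Given these sources, the inputs of distinct $i\in W$ are independent. Hence $|\mathbb E\chi_W|\le\mathbb E\prod_{i\in W}|\bar X_i|$.

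Note that $\sum_s(d_s-1)v_{is}=\sum_{j\in W\setminus\{i\}}A_{ij}$. Let $\sigma_i$ be the first index at which the partial sums on the left exceed $\kappa$, or the last index if they never do. Summing over the shared $s\le\sigma_i$, define
$$G_i=\sum\Delta_{is},\qquad\Phi_i=\sum\min\{256(d_s-1)v_{is},\,48\}.$$
Let $z_i$ be the indicator that $i$ is exposed. Then $\Phi_i\le1+48z_i$.

The variable $X_i$ differs from $\mathbb EX_i+\sum_{s\le\sigma_i}\Delta_{is}$ by at most $2z_i$. Since $\{s\le\sigma_i\}\in\mathcal F_{s-1}$, an unshared term of this sum vanishes when $U_s$ is integrated out. Therefore
$$|\bar X_i|\le|\mathbb EX_i|+2\bar z_i+|\bar G_i|.\tag{5}$$

We claim that for every fixed $J\subseteq W$ and every fixed choice of signs,
$$\mathbb E\exp\sum_{i\in J}(\pm16G_i-\Phi_i)\le1.\tag{6}$$
This is a variant of the self-normalized martingale inequalities of [17]. Fix a shared source $s$ and put $d=d_s$. At most $d$ indices $i$ contribute at this step. By Hölder's inequality, it suffices to show that $\mathbb E[e^{x-d\phi}|\mathcal F_{s-1}]\le1$, where $x=\pm16d\Delta_{is}$ and $\phi=\min\{256(d-1)v_{is},48\}$.

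Put $\alpha=\frac12\mathbb E[x^2|\mathcal F_{s-1}]\le128d^2$. We have
$$e^{x-d\phi}\le\frac{1+x+x^2/2}{1+\alpha}.$$
If $\phi<48$, this follows from $d\phi\ge x^2/2+\alpha$ and $e^{x-x^2/2}\le1+x+x^2/2$. If $\phi=48$, the left side is at most $e^{-16d}$ and the right side is at least $1/(2+256d^2)$. The right side has conditional mean one, which proves (6). By Jensen's inequality, (6) also holds for $\bar G_i$ and $\bar\Phi_i$.

Let $J_k=\{i\in W_k:\bar z_i\le1/16\}$. For $i\in J_k$ we have $\bar\Phi_i\le4$ and, by (5), $|\bar X_i|\le3/8+|\bar G_i|$. Apply Markov's inequality to (6) and sum over the at most $3^{|W_k|}$ signed subsets of $W_k$. The event
$$|J_k|\ge|W_k|/2\quad\text{and}\quad\sum_{i\in J_k}|\bar G_i|\ge|J_k|/2$$
then has probability at most $(3e^{-2})^{|W_k|}\le e^{-w/32}$.

Outside these two events, if $|J_k|\ge|W_k|/2$ for some $k$, the inequality of arithmetic and geometric means gives $\prod_i|\bar X_i|\le(7/8)^{w/4}\le e^{-w/32}$.

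In the remaining case $\sum_{i\in W_k}\bar z_i\ge|W_k|/32$ for both $k$. The $z_i$ are conditionally independent, so by Chebyshev's inequality $\Omega$ has conditional probability at least $1/4$. This case therefore has probability at most $4\Pr(\Omega)$. $\Box$

### A.2 Choice of the family

The model may be adapted to $\mathcal E$ and may have arbitrarily many sources. However, exposure depends on only $n^2$ numbers, which permits a union bound.

A *table* is an $n\times n$ array $a$ with entries in $\{0,1/n,\ldots,1\}$. Put $\theta=2^{-1025}$ and
$$\Gamma_a(W)=\Big\{i\in[n]:a_{ii}+\sum_{j\in W\setminus\{i\}}a_{ij}\ge\kappa/4\Big\}.$$
An ordered pair $(E,E')$ is *$a$-critical* if there is $J\subseteq E$ with $|J|\ge w/512$ such that $\Gamma_a((E\setminus J)\cup E')$ contains $J$ and has at most $\theta n$ elements.

**Lemma 9 (existence of the family).** *For large $n$ there is a family $\mathcal E$ of $m$ sets of size $w$ such that*

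1. *distinct members share at most $10$ elements;*
2. *every $i\in[n]$ lies in at most $2mw/n$ members;*
3. *for every table $a$, at most $4n^4$ ordered pairs of distinct members are $a$-critical in both orders.*

Proof: Choose the members independently and uniformly. Property 1 fails with probability at most $m^2(w^2/n)^{11}=o(1)$. Property 2 fails with probability $o(1)$ by the Chernoff bound.

For property 3, fix $a$ and $E'$, and list the elements of $E$ in random order. There are at most $2^w$ choices for the positions of $J$. Once the other positions are revealed, the set $\Gamma_a((E\setminus J)\cup E')$ is determined. Thus $(E,E')$ is $a$-critical with probability at most $2^w(2\theta)^{w/512}=2^{-w}$.

Now consider $n^2$ pairs $(E_t,E'_t)$ in which the $E_t$ are distinct members, none of which occurs among the $E'_t$. Given the $E'_t$, these pairs are critical independently. The probability that some such sequence is entirely $a$-critical for some table $a$ is therefore at most
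$$\big((n+1)\,m^2\,2^{-w}\big)^{n^2}=o(1).$$
Hence, for every $a$, the graph of pairs that are critical in both orders has neither a star nor a matching with $n^2$ edges. Such a graph has at most $2n^4$ edges. $\Box$

### A.3 The second moment

By property 1, the symmetric difference of $j\ge1$ distinct members has at least $w-10j$ elements. Expanding $h(T)$ in characters proves (i).

The same fact shows that each fixed moment of $T$ under $\pi$ is, for large $n$, that of a normalized sum of $m$ independent signs. So $T$ converges to $Z$ in distribution and with all moments. This proves (ii), and it shows that the densities of $p_h$ are bounded in $L^2(\pi)$.

For (iii), consider a $c$-model with distribution $q$ and $c\le\gamma n/\log n$, where $\gamma$ is a small constant.

Suppose first that the set $B$ of biased indices has more than $\theta n/4$ elements. By Lemma 2(ii), the event $\sum_{i\in B}\operatorname{sign}(\mathbb EX_i)x_i\ge|B|/8$ has probability $1-o(1)$ under $q$. It has probability $o(1)$ under $\pi$, and hence under $p_h$. Thus $d_{\rm TV}(p_h,q)=1-o(1)$. We may therefore assume $|B|\le\theta n/4$.

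Define a random table by $a_{ii}=1_B(i)$ and $a_{ij}=\min(1,\lfloor nA_{ij}\rfloor/n)$ for $i\ne j$. Let
$$\mathcal G=\Big\{E\in\mathcal E:\sum_{j\in E}\sum_i\mathbb EA_{ij}\le\kappa\theta n/32\Big\}.$$
By (4), property 2 and Markov's inequality, $|\mathcal E\setminus\mathcal G|=O(\gamma m)$.

Take distinct $E,E'\in\mathcal G$. Markov's inequality gives $\mathbb E|\Gamma_a(E\cup E')|\le\theta n/2$. Whether $i$ belongs to this set depends only on the sources read by $i$. So Lemma 2(ii) gives, for small $\gamma$,
$$\Pr\big(|\Gamma_a(E\cup E')|>\theta n\big)\le e^{-\theta^2n/(2c)}\le n^{-10}.$$

Apply Lemma 8 to $W_1=E\setminus E'$ and $W_2=E'\setminus E$. Suppose that $\Omega$ occurs and $|\Gamma_a(E\cup E')|\le\theta n$. Allowing for the rounding, at least $w/128$ elements $i\in E$ satisfy
$$a_{ii}+\sum_{j\in(E\cup E')\setminus\{i\}}a_{ij}\ge\kappa/2.$$
For a uniformly random $J_0\subseteq E$, each such $i$ lies in $J=J_0\cap\Gamma_a((E\setminus J_0)\cup E')$ with probability at least $1/4$. Some choice therefore gives $|J|\ge w/512$. Since $\Gamma_a$ is monotone, $J$ shows that $(E,E')$ is $a$-critical. By symmetry, so is $(E',E)$.

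Let $T_{\mathcal G}=m^{-1/2}\sum_{E\in\mathcal G}\chi_E$. Summing Lemma 8 over all pairs and using property 3, we obtain
$$\mathbb E_qT_{\mathcal G}^2\le1+\frac1m\big(16n^4+4m^2n^{-10}+3m^2e^{-w/32}\big)=1+o(1).$$

Finally, let $\varphi(z)=\min(z^2,t)$. This function is Lipschitz, and $\mathbb E_\pi(T-T_{\mathcal G})^2=O(\gamma)$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{p_h}\varphi(T_{\mathcal G})\ge\mathbb E[h(Z)\varphi(Z)]-O(\sqrt\gamma)-o(1),$$
with a constant depending on $h$ and $t$. As $0\le\varphi\le t$,
$$d_{\rm TV}(p_h,q)\ge\frac{\mathbb E[h(Z)\varphi(Z)]-1}{t}-O(\sqrt\gamma)-o(1).$$
Choose first $t$ and then $\gamma$ so that this exceeds $\varepsilon$. $\Box$

## B Proof of Proposition 6

We repeatedly use that the divergence of a bit with mean $u'$ from a bit with mean $u$ is at most
$$(u'-u)^2/(1-u^2).\tag{7}$$

*The coupling.* Let $R$ be the kernel that flips each bit independently with probability $\tau$. By Sinkhorn's theorem [18], the rows and columns of a positive matrix can be rescaled to give any prescribed positive marginals. Thus there are positive functions $a,b$ with $a\cdot Rb=1$ and $b\cdot Ra=g$. Let $(\xi,Y)$ have probabilities $2^{-|V|}a(\xi)R(\xi,y)b(y)$. Then $\xi$ is uniform and $Y$ has density $g$.

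Since $R$ is a product kernel, Lemma 5 applies. Adding $\sum_i(\log2-H(Y_i))$ to both of its sides gives
$$I_1(Y|\xi)+\sum_i\big(\log2-H(Y_i|\xi_{-i})\big)\le K'.\tag{8}$$

*Flip probabilities.* For a positive function $f$, put $\omega(f)=\max_{x,j}|\log f(x)-\log f(x^j)|$. Noise on the other coordinates does not increase the largest log-ratio in direction $j$. Noise on coordinate $j$ turns a log-ratio $r$ into $r'$ with $\tanh(r'/2)=(1-2\tau)\tanh(r/2)$. Hence $\omega(Rf)\le(1-2\tau)\omega(f)$, and so
$$\omega(b)\le\omega(g)+\omega(Ra)\le\tau+(1-2\tau)\omega(b).$$
It follows that $\omega(b)\le1/2$.

Let $F_i$ be the indicator of $Y_i\ne\xi_i$. By the bound on $\omega(b)$, its conditional mean given $\xi$ and any set of other flips lies in $[\tau/2,2\tau]$. Write $r_i(\xi)=\mathbb E[F_i|\xi]$.

Let $X$ be obtained from $Y$ by independent flips of probability $\beta$, and define
$$\psi_i(\xi)=\mathbb E[X_i|\xi]-\rho\xi_i=-2(1-2\beta)\,\xi_i\,(r_i(\xi)-\tau).$$
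Clearly $|\rho\xi_i+\psi_i|\le1-2\beta$.

*Size of $\psi$.* The odds of $r_i(\xi)$ and of $r_i(\xi^i)$ have product $(\tau/(1-\tau))^2$. So $\tau$ lies between these two probabilities. Their difference has absolute value $|\mathbb E[Y_i|\xi_{-i}]|$. By (8) and Pinsker's inequality, $\sum_i\mathbb E(r_i-\tau)^2\le2K'$. This bounds both $\mathbb E|\psi|^2$ and $\sum_i\mathbb E(\nabla_i\psi_i)^2$ by $8K'$.

*Distance to the mixture.* Condition on $\xi$, and let $\iota(\xi)$ be the multi-information of $Y$ in this conditional distribution. By (8), $\mathbb E\iota\le K'$. Write
$$F_i-r_i=\mu_i+\alpha_i,\qquad\alpha_i=\mathbb E[F_i|\xi,F_{<i}]-r_i,\qquad\Delta=\mathbb E\big[|\alpha|^2\,\big|\,\xi\big].$$
The divergence between Bernoulli distributions with parameters $s,s'\le2\tau$ is at least $(s-s')^2/(4\tau)$. The chain rule therefore gives $\Delta\le4\tau\iota(\xi)$. By data processing and (7),
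$$I_1(X|\xi)\le\sum_iI(X_i:Y_{<i}|\xi)\le2\,\mathbb E\Delta/\beta\le8K'\tau/\beta.$$
Pinsker's inequality now gives (2).

*Stability.* Given $\xi$, the $\mu_i$ are orthogonal and have variance at most $2\tau$. By Bessel's inequality, the matrix $\mathbb E[\mu\alpha^{\mathsf T}|\xi]$ has Frobenius norm at most $\sqrt{2\tau\Delta}$. The matrix $\mathbb E[\alpha\alpha^{\mathsf T}|\xi]$ has Frobenius norm at most $\Delta$. Hence
$$\Big(\sum_{i\ne j}\operatorname{Cov}(F_i,F_j|\xi)^2\Big)^{1/2}\le2\sqrt{2\tau\Delta}+\Delta\le2\tau+8\tau\iota(\xi).$$

Flipping $\xi_j$ leaves the conditional distribution of $Y_{-j}$ given $Y_j$ unchanged. For $i\ne j$, both $r_i(\xi)$ and $r_i(\xi^j)$ therefore lie between $\mathbb E[F_i|\xi,F_j=0]$ and $\mathbb E[F_i|\xi,F_j=1]$. Consequently
$$|\nabla_j\psi_i|\le|r_i(\xi)-r_i(\xi^j)|\le\frac{|\operatorname{Cov}(F_i,F_j|\xi)|}{r_j(1-r_j)}\le\frac4\tau|\operatorname{Cov}(F_i,F_j|\xi)|.$$
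So $(\sum_{i\ne j}(\nabla_j\psi_i)^2)^{1/2}\le8+32\iota(\xi)$. Together with the bounds on the size of $\psi$, this proves (3). $\Box$

## C Proof of Theorem 4

Put $\ell=\log n$. We may assume that $\varepsilon\le1/8$ and that $n$ is large in terms of $K$ and $\varepsilon$. Functions on the cube are identified with multilinear polynomials. We write $\|f\|_r=(\mathbb E|f|^r)^{1/r}$, using $\pi$ for functions on the cube.

We need a form of Bonami's lemma (see [19]). If $Q$ is multilinear and the $Y_j$ are independent complex variables with mean zero and $\|Y_j\|_4\le1/3$, then
$$\|Q(Y)\|_4\le\|Q\|_2.\tag{9}$$
Indeed, expanding gives
$$\mathbb E|u+vY_j|^4\le|u|^4+\tfrac23|u|^2|v|^2+\tfrac4{27}|u||v|^3+\tfrac1{81}|v|^4\le(|u|^2+|v|^2)^2,$$
and (9) follows by induction and the triangle inequality in $L^2$. In particular, $\|Q\|_4\le3^k\|Q\|_2$ if $Q$ has degree at most $k$.

### C.1 Two approximation lemmas

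**Lemma 10 (regularization).** *Let $D(p\|\pi)\le K$, put $M=e^{(K+1)/\varepsilon}$, and let $\beta=b/\ell$ for a constant $b$. For large $n$ there are a set $V$ with $n-|V|=O(n/\ell)$ and a positive density $g\le2M$ on $\{-1,1\}^V$ such that*
$$|\log g(x)-\log g(x^j)|\le1/\ell\quad\text{for all }x,j,\qquad d_{\rm TV}(g_\beta,p_V)\le7\varepsilon.$$

Proof: Let $f$ be the density of $p$ and put $f_0=\min(f,M)$. Since $\mathbb Ef\log^+f\le K+1$, we have $\|f-f_0\|_1\le\varepsilon$. Also $\|f_0\|_2^2\le M$.

Put $r=M\ell/\varepsilon$ and $k=\lfloor\gamma\ell\rfloor$. Choose the constant $\gamma>0$ so small that
$$162^k\le n^{1/20},\qquad(2er/k)^k\le n^{1/20},\qquad2\beta k\sqrt M\le\varepsilon.$$

Delete $\lceil\eta n\rceil$ random coordinates, where $\eta=\log(M/\varepsilon^2)/k$. A given set of size greater than $k$ survives with probability at most $\varepsilon^2/M$. Fix a choice for which the surviving Fourier weight of $f_0$ above degree $k$ is at most $\varepsilon^2$. Also delete the at most $kM\sqrt n$ coordinates $i$ with $\sum_{S\ni i,\,|S|\le k}\hat f_0(S)^2>n^{-1/2}$.

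Let $V$ be the remaining set, let $f_V$ be the density of $p_V$, and put
$$F=\sum_{S\subseteq V,\ |S|\le k}\hat f_0(S)\chi_S.$$
Then $\|F-f_V\|_1\le2\varepsilon$. If $\tilde F$ is $F$ clipped to $[\varepsilon,M]$, then $\|\tilde F-f_V\|_1\le3\varepsilon$.

For $A\ne\emptyset$, the derivative $\partial_AF=\sum_{S\supseteq A}\hat F(S)\chi_{S\setminus A}$ has squared $L^2$ norm at most $n^{-1/2}$. These squared norms sum to at most $2^kM$. By Bonami's lemma,
$$\sum_{A\ne\emptyset}\mathbb E(\partial_AF)^4\le162^kMn^{-1/2}.$$
So at a fraction $1-o(1)$ of the points $x$, all these derivatives are at most $n^{-1/10}$ in absolute value. By Taylor expansion, $F$ then differs from $F(x)$ by at most $(2er/k)^kn^{-1/10}\le\varepsilon/\ell$ on the Hamming ball of radius $r$ around $x$.

With $d_H$ the Hamming distance, define
$$g_0(x)=\min_y\big(\tilde F(y)+\varepsilon\,d_H(x,y)/\ell\big).$$
This function takes values in $[\varepsilon,M]$, is $\varepsilon/\ell$-Lipschitz, and equals $\tilde F$ at all the points just described. Hence $\|g_0-f_V\|_1\le4\varepsilon$.

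The density $g=g_0/\mathbb Eg_0$ has the required pointwise properties, and $\|g-F\|_1\le10\varepsilon$. The noise is a contraction in $L^1$, and it changes $F$ by at most $2\beta k\sqrt M\le\varepsilon$. So the density of $g_\beta$ is within $13\varepsilon$ of $f_V$ in $L^1$. $\Box$

**Lemma 11 (decomposition by degree).** *Let $\psi$ satisfy (3), let $0<\tau<1$, and let $r^*$ be the least integer with $16^{r^*}\tau\ge1$. There are vector-valued polynomials $Q_0,\ldots,Q_{r^*}$ with*
$$\deg Q_r\le k_r:=\frac{3(r+1)}{2^r\tau},\qquad\|Q_r\|_2\le C_18^r\sqrt\tau,\qquad\Pr\Big(\Big|\psi-\sum_rQ_r\Big|>C_1\sqrt\tau\Big)\le2\varepsilon,$$
*where $C_1\ge1$ depends only on $C_0$ and $\varepsilon$.*

Proof: Let $L=\sum_j\nabla_j$ and $P_t=e^{-tL}$. Then $P_t\psi(x)=\mathbb E\psi(x\zeta)$, where the $\zeta_j$ are independent signs with mean $e^{-t}$. We use an identity of Ivanisvili, van Handel and Volberg [20], which is readily checked on characters:
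$$LP_t\psi(x)=\frac{e^{-t}}{1-e^{-2t}}\,\mathbb E\sum_j(\zeta_j-e^{-t})\nabla_j\psi(x\zeta).$$
For uniform $x$, the point $x\zeta$ is uniform and independent of $\zeta$. So (3) and the Cauchy–Schwarz inequality give $\|LP_t\psi\|_1\le C_0/\sqrt{2t}$. Integrating, $\|\psi-P_t\psi\|_1\le C_0\sqrt{2t}$.

Put $\psi^{(t)}=(1+tL)^{-1}\psi=\int_0^\infty e^{-s}P_{st}\psi\,ds$. Then
$$\|\psi-\psi^{(t)}\|_1\le C_0\sqrt{2t},\qquad L\psi^{(t)}=(\psi-\psi^{(t)})/t.$$
With $t_r=16^r\tau$, define $\varphi_r=\psi^{(t_r)}-\psi^{(t_{r+1})}$ for $r<r^*$, and $\varphi_{r^*}=\psi^{(t_{r^*})}$. Put $u_r=2^r\tau$. For a constant $C$ depending only on $C_0$,
$$\Big\|\psi-\sum_r\varphi_r\Big\|_1\le C\sqrt\tau,\qquad\|\varphi_r\|_1\le C4^r\sqrt\tau,\qquad\|\varphi_r-P_{u_r}\varphi_r\|_1\le u_r\|L\varphi_r\|_1\le C2^{-r}\sqrt\tau.$$

Let $G_r$ be the pointwise projection of $\varphi_r$ onto the ball of radius $a_r=2C8^r\sqrt\tau/\varepsilon$. The event $\Omega$ that $G_r=\varphi_r$ for all $r$ has probability at least $1-\varepsilon$.

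We control the effect of the projection by the convexity argument behind Kato's inequality. Drop the index $r$ and put $v=|\varphi-G|=(|\varphi|-a)_+$. By Jensen's inequality, the function
$$P_uv-v+|\varphi-P_u\varphi|$$
is non-negative. Its mean is $\|\varphi-P_u\varphi\|_1$, and where $v=0$ it is at least $|\varphi-P_uG|$. Therefore
$$\mathbb E\big[1_\Omega\,|\varphi_r-P_{u_r}G_r|\big]\le C2^{-r}\sqrt\tau.$$

Let $Q_r$ be the part of $P_{u_r}G_r$ of degree at most $k_r$. Then $\|Q_r\|_2\le a_r$, and
$$\|P_{u_r}G_r-Q_r\|_2\le e^{-3(r+1)}a_r\le2C2^{-r}\sqrt\tau/\varepsilon.$$
Sum these errors over $r$ and apply Markov's inequality on $\Omega$. $\Box$

### C.2 Construction of the model

Let $K'=\log(2M)$, and let $C_0$ and $C_1$ be the resulting constants of Proposition 6 and Lemma 11. They do not depend on $\tau$ or $\beta$. With a sufficiently large absolute constant $b_1$, put
$$\tau=b_1/\ell,\qquad\beta=\tau\max(4K',C_1^2)/\varepsilon^2,\qquad b_2=4C_1^2/\varepsilon^2.$$
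Apply Lemma 10, Proposition 6 and Lemma 11 in this order. Note that $r^*=O(\log\ell)$.

By (7) and Pinsker's inequality, jointly distributed vectors $u,u'\in[-1,1]^V$ with $|u_i|\le1-\beta$ satisfy
$$d_{\rm TV}(\operatorname{Mix}(u),\operatorname{Mix}(u'))\le\mathbb E\min\big(1,|u-u'|/\sqrt\beta\big).\tag{10}$$

**Step 1: small perturbations.** Write $Q_{ri}$ for the $i$-th component of $Q_r$. Let $V'$ consist of those $i\in V$ with $\|Q_{ri}\|_2\le n^{-1/4}$ for all $r$. Since $\sum_r\|Q_r\|_2^2\le\ell^{O(1)}$, we have $|V\setminus V'|\le\sqrt n\,\ell^{O(1)}$. From now on the outputs are indexed by $V'$, while $\xi$ is still indexed by $V$.

Let $[z]$ denote $z$ clipped to $[-n^{-1/20},n^{-1/20}]$. Then $(z-[z])^2\le n^{1/10}z^4$. Hence, for real random variables $Z_{ri}$,
$$\|Z_{ri}\|_4\le n^{1/100}\|Q_{ri}\|_2\ \text{ for all }r,i\quad\Longrightarrow\quad\sum_{r,i}\mathbb E(Z_{ri}-[Z_{ri}])^2\le n^{-1/3}.\tag{11}$$
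Since $k_r\le3\ell/b_1$, Bonami's lemma shows that this applies to $Z_{ri}=Q_{ri}$.

Put $q_i=\sum_r[Q_{ri}]$. Combining Lemmas 10 and 11 with (2), (10) and (11),
$$d_{\rm TV}\big(p_{V'},\operatorname{Mix}(\rho\xi+q)\big)\le11\varepsilon+o(1).\tag{12}$$
This and all later perturbations of $\rho\xi_i$ have size at most $n^{-1/20}\ell^{O(1)}$. So all means lie in $[-1+\beta,1-\beta]$.

**Step 2: delegating the high degrees.** Put $\eta_r=\min(1,b_2128^r\tau)$. Let $B_{ir}$ be independent Bernoulli variables with means $\eta_r$, independent of $\xi$, and write $B_i=(B_{ir})_r$. Define
$$q_i^B=\sum_r\frac{B_{ir}}{\eta_r}[Q_{ri}].$$
Given $(B,\xi)$, draw independent bits $X_i$ with means $\rho\xi_i+q_i^B$. Averaged over $B$, the distribution of $X$ is exactly $\operatorname{Mix}(\rho\xi+q)$. We show that fixing $B$ changes it little. First note that
$$\sum_i\mathbb E(q_i^B-q_i)^2\le\sum_{r:\,\eta_r<1}\|Q_r\|_2^2/\eta_r\le2C_1^2/b_2=\varepsilon^2/2.$$

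Let $O_i=(X_{-i},B_{-i},\xi_{-i})$. Since $B_i$ is independent of $(\xi_i,O_i)$, the chain rule gives
$$I(B:X)\le\sum_iI(B_i:X_i|O_i).$$
Put $y_i=\mathbb E[\xi_i|O_i]$. Then $\mathbb E[X_i|O_i]=\rho y_i+o(1)$. Conditioning further on $B_i$ changes this mean by $\mathbb E[q_i^B-q_i|O_i,B_i]$. Applying (7) separately where $|y_i|\le1/2$ and where $|y_i|>1/2$, we get
$$I(B_i:X_i|O_i)\le2\,\mathbb E(q_i^B-q_i)^2+n^{-1/10}\ell^{O(1)}\Pr(|y_i|>1/2).$$

To bound the last probability, compare the conditional distribution of $X_{-i}$ with the product distribution whose means are averaged over $\xi_i$. Pinsker's inequality and (7) give
$$\Pr(|y_i|>1/2)\le8\,I(\xi_i:O_i)\le\frac8\beta\sum_j\mathbb E(\nabla_iq_j^B)^2.$$
The right side sums over $i$ to at most $\ell^{O(1)}$, because clipping is $1$-Lipschitz and $\sum_i\|\nabla_iQ_r\|_2^2\le k_r\|Q_r\|_2^2$. Therefore $I(B:X)\le\varepsilon^2+o(1)$.

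Put $\delta_i=\max\{256^{-r}:B_{ir}=1\}$, which is well defined because $\eta_{r^*}=1$. We have $\mathbb E\delta_i\le2b_2\tau$. By the inequalities of Pinsker and Markov, we can fix $B$ such that
$$d_{\rm TV}\big(\operatorname{Mix}(\rho\xi+q^B),\operatorname{Mix}(\rho\xi+q)\big)\le3\varepsilon,\qquad\sum_i\delta_i\le6b_2\tau n.\tag{13}$$

**Step 3: the sources.** Put $\lambda=\log2$. For each $j\in V$ and $S\subseteq V'$, take an independent Poisson source $N_{j,S}$ with mean
$$\lambda\prod_{i\in S}\delta_i\prod_{i\in V'\setminus S}(1-\delta_i).$$
It is read by the members of $S$, and also by $j$ if $j\in V'$.

The total $N_j=\sum_SN_{j,S}$ is Poisson with mean $\lambda$. We realize the fair bit $\xi_j$ as $1$ if $N_j=0$ and as $-1$ otherwise. Observer $i$ knows $\xi_i$ and all the counts $N_j^i=\sum_{S\ni i}N_{j,S}$. Given $N=(N_j)$, these counts are independent over all $i$ and $j$, and $N_j^i$ is binomial with parameters $N_j$ and $\delta_i$.

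Each observer extrapolates from its thinned counts, in the manner of Good and Toulmin [21]. For complex $z$ put
$$W_j(z)=(1-z)^{N_j}e^{\lambda z}-1,\qquad W_j^i(z)=(1-z/\delta_i)^{N_j^i}e^{\lambda z}-1.$$
Both have mean zero, and
$$W_j(1)=\xi_j,\qquad\mathbb E|W_j(z)|^2=2^{|z|^2}-1,\qquad\mathbb E[W_j^i(z)|N]=W_j(z).$$

Let $d_r=\lceil2k_r+\sqrt\ell\,\rceil$. If $B_{ir}=1$, let $\hat Q_{ri}$ be the sum of the Taylor coefficients of $z\mapsto Q_{ri}(W^i(z))$ at $0$, up to order $d_r$. Observer $i$ can compute this real number. We bound its bias and its size.

*Bias.* By multilinearity, $\mathbb E[\hat Q_{ri}|N]$ is the corresponding partial sum for the entire function $Q_{ri}(W(z))$. The full sum is $Q_{ri}(\xi)$. On the circle $|z|=2$, orthogonality gives $\|Q_{ri}(W(z))\|_2\le4^{k_r}\|Q_{ri}\|_2$. By Cauchy's estimate,
$$\big\|\mathbb E[\hat Q_{ri}|N]-Q_{ri}(\xi)\big\|_2\le2^{2k_r-d_r}\|Q_{ri}\|_2\le2^{-\sqrt\ell}\|Q_{ri}\|_2.\tag{14}$$

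*Size.* On the circle $|z|=y\delta_i$, we have $|W_j^i(z)|\le(1+y)^{N_j}e^y-1$. For a small absolute constant $y\le1/2$, the right side has $L^4$ norm at most $1/3$. By (9) and Cauchy's estimate,
$$\|\hat Q_{ri}\|_4\le2(y\delta_i)^{-d_r}\|Q_{ri}\|_2\le n^{1/100}\|Q_{ri}\|_2.\tag{15}$$
The last inequality holds for large $b_1$. Indeed, $\delta_i\ge256^{-r}$, and
$$d_r\log(256^r/y)=O\big((r+1)^22^{-r}\ell/b_1\big)+O(\sqrt\ell\log\ell)$$
with absolute constants.

Using a private source, observer $i$ now outputs a bit with mean
$$\rho\xi_i+\sum_{r:\,B_{ir}=1}[\hat Q_{ri}]/\eta_r.$$
Given $N$, these outputs are independent. By (11), (14) and (15), the vector of their conditional means differs from $\rho\xi+q^B$ by at most $(2^{-\sqrt\ell}+n^{-1/6})\ell^{O(1)}$ in $L^2$. By (10), their distribution is within $o(1)$ of $\operatorname{Mix}(\rho\xi+q^B)$.

Finally, replace by zero every source $N_{j,S}$ with $|S|>2\sum_i\delta_i+\sqrt n$. By the Chernoff bound, the means of these sources sum to at most $ne^{-\sqrt n}$. The distribution of the outputs therefore changes by $o(1)$.

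By (12) and (13), we have obtained a model on $V'$ within $15\varepsilon$ of $p_{V'}$. Each of its sources has at most $12b_2\tau n+\sqrt n+1=O(n/\ell)$ readers. Since $n-|V'|=O(n/\ell)$, Lemma 2(i) gives $c_{15\varepsilon}(p)=O(n/\log n)$. Replacing $\varepsilon$ by $\varepsilon/15$ proves the theorem. $\Box$
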